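\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithmicx,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Xvec}{\mathbf{X}}
\newcommand{\Yvec}{\mathbf{Y}}
\newcommand{\Pvec}{\mathbf{P}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\SFS}{\mathsf{SFS}}

\title{Information-Preserving Aggregation of Generic Markov Chains: Exact Conditions and Size Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Temmel gave a sufficient condition under which merging states of a Markov chain keeps its entropy rate and yields a second-order Markov chain. We give conditions that are necessary and sufficient for almost every transition matrix on a given irreducible, aperiodic transition graph. For an output of some finite order, the graph is arbitrary. For order two, every state must have at least two predecessors and two successors.

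We also bound the number of merged states needed at order $k\ge2$. Let the chain have $N$ states, adjacency matrix $\Amat$, and in- and out-degrees at most $d$. Let $\Phi_k$ be the larger of $N^{1/k}$ and $\sup_n(\tr\Amat^n)^{1/n}$. For every such chain, a randomized algorithm reaches at most $101d^2\Phi_k$ states in expected time polynomial in $N$ and $k$. If every state has at least two successors, then almost every transition matrix requires at least $\Phi_k/d$ states.
\end{abstract}

\begin{IEEEkeywords}
entropy rate, higher-order lumpability, local lemma, Markov chain, state space reduction
\end{IEEEkeywords}

\section{Introduction}
Markov models of language and of reaction networks often have too many states to be handled directly. Merging states makes them smaller, but it may destroy both information and the Markov property. One therefore looks for a merging, or \emph{lumping}, that keeps the entropy rate and whose output is a Markov chain of low order.

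Geiger and Temmel~\cite{GT13,GT14} showed that such lumpings can exist for sparse chains. Their single forward sequence condition $\SFS(k)$ depends only on the transition graph, and it guarantees an output of order $k$ with the full entropy rate. In~\cite{GT13} they list all $\SFS(2)$-lumpings by a search over partitions, and they bound the number of merged states from below by the spectral radius of the graph and, for $\SFS(2)$, by its largest out-degree. This leaves two questions. Which lumpings does the sufficient condition miss? And how far can a given chain be reduced?

Related work answers parts of these questions. Preservation of the entropy rate alone is characterized in~\cite{GT14} and obtained from clique partitions in~\cite{GH16}. The Markov order for a given matrix can be tested by linear algebra~\cite{GL05}. If finite, it is at most $\binom n2$ for a linear representation of dimension $n$~\cite{Beal26}. Jungers and Blondel~\cite{JB} characterized the graph colourings from which a walker can infer its position, and proved that minimizing the number of vertex colours is NP-hard. Bounds on the number of colours are known for edge-coloured lattices~\cite{HSY}. For loopless graphs of bounded degree, harmonious colourings~\cite{ML91} give $\SFS(2)$-lumpings with $\mathcal O(\sqrt N)$ states. Krieger's embedding theorem~\cite{Krieger} shows that periodic points govern lossless recoding, but its encoders may read long windows, whereas a lumping reads one state.

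We address both questions for \emph{generic} transition probabilities, which have full measure on every graph. In Section~\ref{sec:ext} we give a necessary and sufficient condition for an information-preserving lumping to have finite order. If all in- and out-degrees are at least two, we do the same for order two. The proofs also give lower bounds on the number of merged states. In Section~\ref{sec:algo} we construct lumpings of any prescribed order $k\ge2$, for all chains. For generic chains with out-degrees at least two, the bounds match up to a factor depending only on the maximum degree, uniformly in $N$ and $k$. Sections~\ref{sec:toy} and~\ref{sec:ngram} treat small examples and $n$-gram models.

\section{Preliminaries \& Notation}
Let $\Xvec$ be a stationary, irreducible, aperiodic Markov chain on a set $\mathcal X$ of $N\ge2$ states, with transition matrix $\Pvec$. Its transition graph $G$ has edge set $E$ and adjacency matrix $\Amat$, and $d\ge2$ is its largest in- or out-degree. An \emph{$r$-walk} is a walk with $r$ vertices. A \emph{closed walk of length $n$} has $n$ edges and a marked starting point, so $G$ has $\tr\Amat^n$ of them. Put
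\begin{equation}
\tau:=\sup_{n\ge1}(\tr\Amat^n)^{1/n}.
\end{equation}
By the Perron--Frobenius theorem, $\tau$ is at least the spectral radius $\lambda$ of $\Amat$.

A function $g$ from $\mathcal X$ onto a set $\mathcal Y$ of $M$ letters defines the \emph{lumping} $(\Pvec,g)$ and the process $\Yvec$ with $Y_n=g(X_n)$. We allow $M=N$. We apply $g$ to walks state by state and write $Y_i^j=(Y_i,\dots,Y_j)$. A word is \emph{realizable} if it is the image of a walk. The lumping is \emph{information-preserving} if the entropy rates $\bar H(\Xvec)$ and $\bar H(\Yvec)$ agree.

We call $(\Pvec,g)$ \emph{$k$-faithful} if it is information-preserving and $\Yvec$ is Markov of order at most $k$. Let $M_k$ be the least $M$ for which $\Pvec$ has a $k$-faithful lumping, and let $M_\infty:=\min_kM_k$.

\section{Previous Results \& Extensions}\label{sec:ext}
The earlier conditions and ours can be read off one standard auxiliary graph (cf.~\cite{JB}).

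\begin{definition}[Pair Graph]
The vertices of the \emph{pair graph} $\Pi$ are the ordered pairs $(i,i')$ with $i\ne i'$ and $g(i)=g(i')$. There is an arc from $(i,i')$ to $(j,j')$ iff $(i,j),(i',j')\in E$. A vertex is a \emph{split} if its two states have a common predecessor, and a \emph{merge} if they have a common successor.
\end{definition}

By~\cite[Thm.~1]{GT14}, a lumping is information-preserving iff no two distinct walks have the same image, the same first state, and the same last state. Equivalently,
\begin{equation}\label{eq:nodiamond}
\Pi\text{ has no path from a split to a merge,}
\end{equation}
where a single vertex counts as a path. The lumping is \emph{single entry}~\cite{GT14} iff $\Pi$ has no split. It is $\SFS(2)$~\cite{GT13} iff $\Pi$ has neither a split nor an arc.

Splits need not be excluded to obtain the Markov property.

\begin{prop}[Order from the Pair Graph]\label{prop:suff}
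If $\Pi$ has no $k$-walk, then $\Yvec$ is Markov of order at most $k$. If $\Pi$ also has no split, then the lumping is $k$-faithful and $X_k$ is a function of $Y_1^k$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:suff}.
\end{IEEEproof}

A converse must exclude numerical coincidences among the transition probabilities, as Section~\ref{sec:toy} shows.

\begin{definition}[Generic Matrix]
The matrix $\Pvec$ is \emph{generic} if the numbers $\log P_e$, indexed by the edges $e\in E$ with $P_e<1$, are linearly independent over $\mathbb Q$.
\end{definition}

Lebesgue-almost every stochastic matrix with graph $G$ is generic. Indeed, a non-trivial rational combination of these logarithms is an analytic function of $\Pvec$. It diverges when one of the entries involved tends to zero and all others have positive limits. Its zero set is therefore null, and there are only countably many combinations.

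\begin{thm}[Exact Conditions]\label{thm:exact}
Let $\Pvec$ be generic.
\begin{enumerate}
\item[(a)] A lumping is $k$-faithful for some $k$ iff $\Pi$ is acyclic and satisfies~\eqref{eq:nodiamond}.
\item[(b)] If all in- and out-degrees are at least two, a lumping is $2$-faithful iff $\Pi$ has no arc and no vertex that is both a split and a merge.
\item[(c)] If all out-degrees are at least two, a single entry lumping is $k$-faithful iff $\Pi$ has no $k$-walk.
\end{enumerate}
The ``if'' parts hold for every $\Pvec$ and without the degree assumptions.
\end{thm}
\begin{IEEEproof}
The ``if'' parts follow from~\eqref{eq:nodiamond} and Proposition~\ref{prop:suff}. For the converses, see Appendices~\ref{app:a} and~\ref{app:bc}.
\end{IEEEproof}

Each condition can be checked in polynomial time. Part~(b) weakens $\SFS(2)$ to a condition that is invariant under time reversal, as $2$-faithfulness itself is. Under the assumptions of part~(c), $\SFS(2)$ describes exactly the $2$-faithful lumpings that are single entry.

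The necessary conditions limit the reduction that any lumping can achieve.

\begin{thm}[Lower Bounds]\label{thm:lower}
Let $\Pvec$ be generic and $k\ge1$. Then
\begin{enumerate}
\item[(a)] $M_k\ge\tau$;
\item[(b)] $M_k\ge N^{1/k}/d$ if all out-degrees are at least two;
\item[(c)] $M_k\ge N^{1/k}$ if some vertex-disjoint cycles of $G$ cover all states.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The lower bounds in~\cite{GT13,GH16} need no genericity, but they never exceed $d$. In contrast, $\tau\ge\sqrt N$ whenever $\Amat$ is symmetric, because then $\tr\Amat^2=|E|\ge N$.

\section{An Algorithm for $k$-Faithful Lumpings}\label{sec:algo}
Theorem~\ref{thm:lower} identifies two obstacles to a small alphabet: many states and many short closed walks. We now show that, for bounded degree, there is no other.

The algorithm in Table~\ref{tab:algo} draws $g$ at random and redraws it locally until Proposition~\ref{prop:suff} applies. It is an instance of Moser--Tardos resampling~\cite{MT}. As for non-repetitive colourings~\cite{AGHR}, the analysis weights events by the length of the paths involved. The difficulty is that two long walks with the same image may visit few states, so that their agreement is not unlikely. The algorithm therefore shortens such walks before it resamples. For two walks $\xvec,\xvec'$ of equal length, we call the arrows $x_t\to x'_t$ their \emph{links}. Links need not be edges of $G$.

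\begin{table}
\caption{Algorithm for finding a $k$-faithful lumping}\label{tab:algo}
\hrule\smallskip
\begin{algorithmic}[1]
\State Draw all $g(i)$ independently and uniformly from $\{1,\dots,M\}$
\While{$\Pi$ has a split or a $k$-walk}
 \If{$\Pi$ has a split}
  \State Redraw $g$ on its two states
 \Else
  \State Take a $k$-walk $(\xvec,\xvec')$ of $\Pi$
  \State Take the largest $r$ such that $x_1^r$ or ${x'}_1^r$ repeats no state
  \State Cut both walks to $r$ states; name them so that $\xvec$ repeats none
  \If{the links contain a cycle}
   \State Keep a shortest time interval whose links contain a cycle
  \EndIf
  \State Redraw $g$ on the states of $\xvec$ and $\xvec'$
 \EndIf
\EndWhile
\State \Return $g$, with unused letters discarded
\end{algorithmic}
\smallskip\hrule
\end{table}

\begin{thm}[Upper Bound]\label{thm:upper}
Let $\Pvec$ be arbitrary, let $k\ge2$, and let
\begin{equation}\label{eq:M}
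M=\left\lceil100\max\left\{d^2,\ d\tau,\ d^{2-2/k}N^{1/k}\right\}\right\rceil.
\end{equation}
After an expected $\mathcal O(kd^2N^3)$ operations, the algorithm returns a $k$-faithful lumping with at most $M$ letters for which $X_k$ is a function of $Y_1^k$. For $k=2$ this lumping is $\SFS(2)$. The same holds with $\tau$ replaced by $\max_{n<k}(\tr\Amat^n)^{1/n}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the trade-off between order and size.

\begin{cor}\label{cor:trade}
Let $\Phi_k:=\max\{\tau,N^{1/k}\}$. If $\Pvec$ is generic and all out-degrees are at least two, then for every $k\ge2$
\begin{equation}
\Phi_k/d\ \le\ M_k\ \le\ 101\,d^2\,\Phi_k .
\end{equation}
\end{cor}

The next consequence needs no lower bound on the degrees.

\begin{cor}\label{cor:log}
If $\Pvec$ is generic and $k\ge\max\{2,\log_2N\}$, then $M_k\le200d^2M_\infty$. If $\Pvec$ is generic and $\Amat$ is symmetric, then some $\SFS(2)$-lumping has at most $100d^2M_\infty$ letters.
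\end{cor}
\begin{IEEEproof}
Use $1\le\tau\le M_\infty$ in~\eqref{eq:M}, with $N^{1/k}\le2$ in the first case and $\sqrt N\le\tau$ in the second.
\end{IEEEproof}

Thus, for generic chains of bounded degree, orders beyond $\log_2N$ save at most a constant factor.

\section{Toy Examples}\label{sec:toy}
Let $\mathcal X=\{00,01,10,11\}$, with an edge from $ab$ to $bc$ for all bits $a,b,c$. We compare three lumpings to two letters.

For $g(ab)=b$, the pair graph has no arcs and no splits, so the lumping is $\SFS(2)$. For $g(ab)=a$, it has no arcs and no merges, but every vertex is a split. This lumping is $2$-faithful and is not $\SFS(2)$.

For $g(ab)=a+b\bmod2$, there are no splits, so information is preserved. However, $\Pi$ has a loop at $(00,11)$. By Theorem~\ref{thm:exact}(a), $\Yvec$ has no finite order if $\Pvec$ is generic. If all transition probabilities are $1/2$, then $\Yvec$ is iid. Genericity can therefore not be dropped.

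The weaker condition can also give a smaller alphabet. The six-state graph in~\cite[Sec.~V]{GT13} has an $\SFS(2)$-lumping to three letters, and one of its states is a successor of all six. Reverse all edges. Every merged pair is now a split, so $\SFS(2)$ permits no reduction. The same three-letter lumping still satisfies the condition of Theorem~\ref{thm:exact}(b), and hence is $2$-faithful.

\section{Lumping $n$-gram Models}\label{sec:ngram}
Geiger and Temmel~\cite{GT13} ask how their method behaves on longer $n$-grams and whether it is asymptotically optimal. Consider a model of order $n$ on $q\ge2$ letters in which every $(n+1)$-gram has positive probability. It is a first-order chain on $N=q^n$ states. All degrees equal $q$, so the states can be covered by disjoint cycles. Moreover $\tr\Amat^m=q^m$, so $\tau=\lambda=q$. For a generic model, Theorem~\ref{thm:lower} gives
\begin{equation}
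M_k\ge\max\{q,\ q^{n/k}\}.
\end{equation}

If $k$ divides $n$, the bound is attained by
\[
g(a_1\dots a_n)=(a_k,a_{2k},\dots,a_n),
\]
because $k$ consecutive outputs reveal all letters of the current state. Hence $M_k=q^{n/k}$, and parts~(a) and~(c) of Theorem~\ref{thm:lower} are sharp. For these models, order $n$ attains the spectral bound $q$. At any fixed order, the required alphabet grows exponentially in $n$, whichever method is used to find the lumping.

\section{Conclusion}
For generic chains, we characterized the information-preserving lumpings of finite order, and those of order two when all degrees are at least two. For generic chains of bounded degree with out-degrees at least two, the smallest alphabet at order $k\ge2$ is $\max\{\tau,N^{1/k}\}$ up to a constant factor, and it can be reached efficiently up to such a factor.

We have not determined the best dependence on $d$. We also do not know whether, under the assumptions of Theorem~\ref{thm:exact}(b), every $k$-faithful lumping with $k\ge3$ has a pair graph without $k$-walks.

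\appendices

\section{Proof of Proposition~\ref{prop:suff}}\label{app:suff}
Fix a realizable word $w$ of length $k$. Form the layered graph with vertices $(t,i)$, where $g(i)=w_t$, and edges $(t,i)\to(t+1,j)$ for $(i,j)\in E$. Two vertex-disjoint paths from the first to the last layer would be a $k$-walk of $\Pi$. By Menger's theorem, some vertex $(t,i)$ therefore lies on all such paths. We say that $w$ \emph{forces} the state $X_t=i$.

By the Markov property at time $t$, the law of $Y_{k+1}$ given $Y_1^k=w$ and any earlier letters equals its law given $X_t=i$ and $Y_t^k=w_t^k$. This proves the first claim. If there is no split, then~\eqref{eq:nodiamond} holds, and $X_t$ and $w$ determine $X_{t+1},\dots,X_k$ in turn. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}(a)}\label{app:a}
Let $\Pvec$ be generic and $(\Pvec,g)$ be $k$-faithful. Then~\eqref{eq:nodiamond} holds. A cycle of $\Pi$ would give two distinct closed walks of $G$ with the same image, and we show that this is impossible.

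Let $\Gamma$ be the graph whose vertices are the realizable words of length $k$. Each realizable word $f$ of length $k+1$ is an edge from its prefix to its suffix. Let $y(f)$ be its last letter and $Q_f>0$ the corresponding transition probability of $\Yvec$. These numbers form a stochastic matrix $\mathbf Q$, and every walk of $\Gamma$ spells a realizable word.

By periodic extension, a closed walk $C$ of $G$ has an image $gC$, which is a closed walk of $\Gamma$ of the same length. A closed walk $\gamma$ of $\Gamma$ is determined by its letters $y(f)$. Some power of $\gamma$ has the form $gC$, since a preimage of $N+1$ turns of $\gamma$ starts two turns in the same state. Let $n(\gamma)$ be the number of closed walks $C$ with $gC=\gamma$. We shall prove
\begin{equation}\label{eq:one}
n(\gamma)=1\quad\text{for all }\gamma.
\end{equation}
We write $P(C)$ and $Q(\gamma)$ for the products of the transition probabilities along a walk, and $\pi(\cdot)$ for its vector of edge counts.

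The first lemma is a standard fact in the coding theory of Markov chains (cf.~\cite{PT82}). We include a proof.

\begin{lem}\label{lem:weights}
$P(C)=Q(gC)$ for every closed walk $C$.
\end{lem}
\begin{IEEEproof}
Let $C$ have length $n$, and follow it for $mn+k$ states. This walk has probability $\kappa P(C)^m$, with $\kappa>0$ independent of $m$. Its image has probability at most $Q(gC)^m$. Letting $m\to\infty$ gives
\[
\Delta(C):=\log Q(gC)-\log P(C)\ge0.
\]

The law of $X_1^{k+1}$ is a strictly positive circulation on the graph whose vertices and edges are the $k$-walks and $(k+1)$-walks of $G$. The closed walks of that graph correspond to those of $G$. Subtract a small multiple of $C$ and decompose the rest into cycles. This expresses the law as a combination of closed walks $C_j$, one of which is $C$, with coefficients $a_j>0$. Then
\[
\sum_ja_j\Delta(C_j)=\bar H(\Xvec)-\bar H(\Yvec)=0,
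\]
so $\Delta(C)=0$.
\end{IEEEproof}

\begin{lem}\label{lem:linear}
There is a linear map $c{:}\ \mathbb Q^{E(\Gamma)}\to\mathbb Q^E$ with $c(\pi(gC))=\pi(C)$ for all $C$. In particular, $\Gamma$ has at least $|E|-N+1$ edges.
\end{lem}
\begin{IEEEproof}
Suppose that $\sum_ja_j\pi(gC_j)=0$ with rational $a_j$. Lemma~\ref{lem:weights} gives $\sum_ja_j\log P(C_j)=0$. By genericity, the signed circulation $\sum_ja_j\pi(C_j)$ is supported on the edges with $P_e=1$. Each of these is the only edge leaving its origin. An undirected cycle among them would thus be directed, and would be all of $G$, contrary to aperiodicity. So they form a forest, and the circulation is zero.

Hence $c$ is well defined on the span of the vectors $\pi(gC)$, and we extend it linearly. The vectors $\pi(C)$ span the cycle space of the strongly connected graph $G$, which has dimension $|E|-N+1$.
\end{IEEEproof}

We write $c(f)$ for the image of the unit vector of $f$, and $c(\gamma)$ for $c(\pi(\gamma))$. Since a power of $\gamma$ has the form $gC$,
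\begin{equation}\label{eq:cgamma}
c(\gamma)\neq0,\qquad \prod_eP_e^{c(\gamma)_e}=Q(\gamma).
\end{equation}

The next lemma adapts the argument by which characteristic polynomials divide under finite-to-one codes~\cite{Nasu}, using linear representations of hidden Markov processes~\cite{BP}. A matrix indexed by a walk denotes the product of the matrices along it.

\begin{lem}\label{lem:trace}
There are real matrices $K_f$, $f\in E(\Gamma)$, of compatible sizes (possibly zero), such that $n(\gamma)=1+\tr K_\gamma$ for all closed walks $\gamma$.
\end{lem}
\begin{IEEEproof}
For a vertex $w$ with last letter $y$, let $V_w$ be the space of real column vectors indexed by $g^{-1}[y]$. For an edge $f$ from $w$ to $w'$, let $T_f{:}\ V_{w'}\to V_w$ be the corresponding submatrix of $\Pvec$, divided by $Q_f$. Lemma~\ref{lem:weights} gives $\tr T_\gamma=n(\gamma)$.

Let the row vector $a_w$ be the law of $X_k$ given $Y_1^k=w$. Since $\Yvec$ has order at most $k$, we have $a_wT_\eta\mathbf 1=1$ for every walk $\eta$ from $w$, including the empty one. Let $U_w$ be the span of these vectors $T_\eta\mathbf 1$, and let $U_w^0:=U_w\cap\ker a_w$. On the spanning vectors one checks that $T_fU_{w'}\subseteq U_w$ and that $a_wT_fv=a_{w'}v$ for $v\in U_{w'}$.

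Thus the maps $T_f$ respect the flags $U^0_w\subset U_w\subseteq V_w$. They act as $1$ on the lines $U_w/U_w^0$, which we identify with $\mathbb R$ through $a_w$. Take for $K_f$ the induced maps on the spaces $U^0_w\oplus(V_w/U_w)$.
\end{IEEEproof}

Let $\Amat(t)$ have an indeterminate $t_e$ in the position of each edge $e$. Then $D(t):=\det(I-\Amat(t))$ is a signed sum of distinct monomials, one for each family of vertex-disjoint cycles of $G$. It has constant term $1$ and degree one in each $t_e$.

\begin{lem}\label{lem:irred}
For every $L\ge1$, the substitution $t_e=s_e^L$ turns $D$ into an irreducible polynomial in $\mathbb R[s]$.
\end{lem}
\begin{IEEEproof}
We begin with the classical case $L=1$. Suppose that $D=D'D''$, with non-constant factors of constant term $1$. Each variable occurs in exactly one factor, which partitions $E$ into $E'$ and $E''$. Setting all variables outside a cycle $C$ to zero leaves the irreducible polynomial $1-\prod_{e\in C}t_e$. So every cycle lies in one part. By strong connectivity, some cycles $C'\subseteq E'$ and $C''\subseteq E''$ share a state. The product of their monomials has coefficient $1$ in $D'D''$ and coefficient $0$ in $D$, a contradiction.

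Since $G$ is not a single cycle, some edge $e$ is avoided by some cycle. Write $D=\alpha-t_e\beta$ with $\alpha,\beta$ free of $t_e$. Then $\alpha$ is non-constant, $\alpha(0)=1$, and $\alpha,\beta$ are coprime by the case $L=1$. They stay coprime after the substitution, because their common complex zeros have codimension at least two and the map $s\mapsto t$ has finite fibres.

In each variable $s_h$ that occurs in it, the substituted $\alpha$ has the form $a+bs_h^L$, with $a,b$ non-zero and free of $s_h$. It therefore has no repeated factor. Apply Eisenstein's criterion, with any prime factor of $\alpha$, to the primitive polynomial $\beta s_e^L-\alpha$ in $s_e$.
\end{IEEEproof}

We now prove~\eqref{eq:one}. Let $L$ be a common denominator of the vectors $c(f)$, and put $t_e=s_e^L$. Then $t^{c(f)}:=\prod_et_e^{c(f)_e}$ is a Laurent monomial in $s$. For $\ell\ge1$, let $Z_y$, $y\in\mathcal Y$, be $\ell\times\ell$ matrices of independent indeterminates. Define three block matrices by their non-zero blocks:
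\begin{align*}
\mathcal A_{ij}&=t_{ij}Z_{g(j)}&&\text{for }(i,j)\in E,\\
\mathcal B_{ww'}&=t^{c(f)}Z_{y(f)}&&\text{for }f{:}\ w\to w',\\
\mathcal K_{ww'}&=t^{c(f)}K_f\otimes Z_{y(f)}&&\text{for }f{:}\ w\to w'.
\end{align*}
By Lemmas~\ref{lem:linear} and~\ref{lem:trace}, with sums over the closed walks of length $m$ in $\Gamma$,
\begin{align}
\tr\mathcal A^m&=\textstyle\sum_\gamma n(\gamma)\,t^{c(\gamma)}\tr Z_\gamma,\notag\\
\tr\mathcal B^m&=\textstyle\sum_\gamma t^{c(\gamma)}\tr Z_\gamma,\notag\\
\tr\mathcal K^m&=\textstyle\sum_\gamma(n(\gamma)-1)\,t^{c(\gamma)}\tr Z_\gamma.\label{eq:trK}
\end{align}
The identity $-\log\det(I-W)=\sum_m\tr W^m/m$, read as a formal power series in the entries of the $Z_y$, yields
\begin{equation}\label{eq:factor}
\det(I-\mathcal A)=\det(I-\mathcal B)\det(I-\mathcal K).
\end{equation}

The \emph{width} in $t_e$ of a non-zero Laurent polynomial is its highest minus its lowest exponent of $t_e$. Widths add under multiplication.

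First take $\ell=1$ and all $Z_y=1$, and write $\mathbf B(t)$ for the resulting $\mathcal B$. By~\eqref{eq:factor}, $\det(I-\mathbf B(t))$ divides $D$ in $\mathbb R[s^{\pm1}]$. It is not a unit, because by~\eqref{eq:cgamma} its value at $t_e=P_e$ is $\det(I-\mathbf Q)=0$. By Lemma~\ref{lem:irred}, it is a monomial multiple of $D$. Hence it has width $1$ in every $t_e$.

Now let $\ell$ be arbitrary. Setting all $Z_y=I$ turns $\det(I-\mathcal B)$ into $\det(I-\mathbf B(t))^\ell$, so $\det(I-\mathcal B)$ has width at least $\ell$ in $t_e$. On the other hand, $t_e$ occurs in only $\ell$ rows of $\mathcal A$, so $\det(I-\mathcal A)$ has width at most $\ell$. By~\eqref{eq:factor}, $\det(I-\mathcal K)$ has width zero in every $t_e$. It equals $1$ at $Z=0$, so it does not depend on $t$. Taking the part of degree $\ell$ in its logarithm, we see that $\tr\mathcal K^\ell$ does not depend on $t$ either.

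Finally, fix a closed walk $\gamma_0$ and let $\ell$ be its length. Index rows and columns modulo $\ell$. Let $Z_y$ have entry $1$ at $(r-1,r)$ if the $r$th letter of $\gamma_0$ is $y$, and zeros elsewhere. For $\gamma$ of length $\ell$, the trace of $Z_\gamma$ then counts the rotations of $\gamma_0$ that equal $\gamma$. Thus~\eqref{eq:trK} becomes
\[
\tr\mathcal K^\ell=\ell\,(n(\gamma_0)-1)\,t^{c(\gamma_0)}.
\]
This does not depend on $t$, and $c(\gamma_0)\ne0$. Hence $n(\gamma_0)=1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}(b) and (c)}\label{app:bc}
Let $\Pvec$ be generic with all out-degrees at least two, so that $P_e<1$ for every edge. Let $(\Pvec,g)$ be $k$-faithful. For a realizable word $u$, let the row vector $b_u$ be the law of the last state given $u$, and let $S(u)$ be its support.

By part~(a), $\Pi$ has no $m$-walk for $m:=\max\{k,N^2\}$. Call a realizable word \emph{long} if it has at least $m$ letters. As in Appendix~\ref{app:suff}, the last $m$ letters of a long word $u$ force a state, so they determine $b_u$. Moreover,
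\begin{equation}\label{eq:unique}
\text{no state has two predecessors in }S(u),
\end{equation}
since two walks from the forced state would otherwise violate~\eqref{eq:nodiamond}.

\begin{lem}\label{lem:filter}
For long $u$, the last $k$ letters determine $b_u$.
\end{lem}
\begin{IEEEproof}
We use downward induction from $m$. Suppose that the last $j+1$ letters determine $b_u$, where $j\ge k$, and let the long words $u,u'$ share their last $j$ letters. For every letter $y$ we have $\Pr(y|u)=\Pr(y|u')$, and $b_{uy}=b_{u'y}$ if this probability is positive. Therefore
\[
b_u\Pvec=\sum_y\Pr(y|u)\,b_{uy}=b_{u'}\Pvec .
\]
By~\eqref{eq:unique}, each state $z$ in the support of this vector has unique predecessors $s\in S(u)$ and $s'\in S(u')$, and
\begin{equation}\label{eq:match}
b_u(s)P_{sz}=b_{u'}(s')P_{s'z}.
\end{equation}
If $s$ or $s'$ lies in both supports, then $s=s'$. Hence $b_u$ and $b_{u'}$ agree on $S(u)\cap S(u')$.

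Regard each of the other states $z$ as an edge joining $s\in S(u)\setminus S(u')$ to $s'\in S(u')\setminus S(u)$. In this bipartite multigraph, the degree of a vertex is its out-degree in $G$, which is at least two. If $S(u)\ne S(u')$, there is thus a cycle. Multiply the equations~\eqref{eq:match} around it with alternating exponents $\pm1$. The values of $b_u$ and $b_{u'}$ cancel and leave a relation $\prod P_e^{\pm1}=1$ over distinct edges. This contradicts genericity, so $b_u=b_{u'}$.
\end{IEEEproof}

\emph{Part (c).} For a single entry lumping, $S(u)$ is a singleton for every long $u$. If $\Pi$ had a $k$-walk, we could extend its two walks backwards. Their images would be long words with the same last $k$ letters and different supports, contrary to Lemma~\ref{lem:filter}.

\emph{Part (b).} Let $k=2$, and let all in-degrees be at least two. By~\eqref{eq:nodiamond}, no vertex is both a split and a merge. Suppose that $\Pi$ has an arc, and let $(i,i')\to(j,j')$ be the first arc of a longest path. Since $\Pi$ is acyclic, no vertex with an arc into $(j,j')$ has an incoming arc.

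Consider all words $u=v\,g(i)$ such that $v$ is long and $u\,g(j)$ is realizable. By Lemma~\ref{lem:filter}, $b_{u\,g(j)}$ is the same for all of them. Its support contains $j$ and $j'$, because $u$ can be the image of a walk ending in $i$, or of one ending in $i'$. So $j$ and $j'$ have unique predecessors $s=s(u)$ and $s'=s'(u)$ in $S(u)$, and
\[
\theta:=\frac{b_u(s)P_{sj}}{b_u(s')P_{s'j'}}
\]
does not depend on $u$.

Suppose first that $s(u)=s'(u)$ for all $u$. A word with $i\in S(u)$ and a word with $i'\in S(u)$ then give
\[
P_{ij}/P_{ij'}=\theta=P_{i'j}/P_{i'j'},
\]
contrary to genericity.

Otherwise, fix $u=v\,g(i)$ with $s\ne s'$. The vertex $(s,s')$ has an arc into $(j,j')$, and hence no incoming arc. The unique predecessors of $s$ and $s'$ in $S(v)$ are therefore the same state $p$, and
\begin{equation}\label{eq:theta}
\theta=\frac{P_{ps}P_{sj}}{P_{ps'}P_{s'j'}}.
\end{equation}
Choose a predecessor $\tilde p\ne p$ of $s$. Let $\tilde u$ be the image of a walk with more than $m$ states that ends in $\tilde p,s$. Then $s(\tilde u)=s$. The state $s'':=s'(\tilde u)$ differs from $s$, because~\eqref{eq:unique} for $u$ shows that $s$ is not a predecessor of $j'$. Hence~\eqref{eq:theta} also holds with $\tilde p,s''$ in place of $p,s'$, and
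\[
P_{ps}\,P_{\tilde ps''}\,P_{s''j'}=P_{\tilde ps}\,P_{ps'}\,P_{s'j'}.
\]
By genericity, both sides involve the same multiset of edges. But $(p,s)$ and $(\tilde p,s'')$ are distinct, and each differs from both $(\tilde p,s)$ and $(p,s')$. They cannot both equal $(s',j')$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take a $k$-faithful lumping with $M$ letters. The graph $\Gamma$ has at most $M^k$ vertices.

\emph{Part (a).} By~\eqref{eq:one}, distinct closed walks of length $n$ spell distinct words. Hence $\tr\Amat^n\le M^n$.

\emph{Part (b).} Fix a vertex $w$ of $\Gamma$. By Lemma~\ref{lem:filter}, some state $s$ lies in $S(u)$ for every long word $u$ ending in $w$. Each edge of $\Gamma$ entering $w$ is a suffix of such a word. It is therefore the image of one of the at most $d^k$ walks with $k+1$ states that end in $s$. Lemma~\ref{lem:linear} and $|E|\ge2N$ give
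\[
N<|E|-N+1\le|E(\Gamma)|\le d^kM^k.
\]

\emph{Part (c).} By~\eqref{eq:one}, $\tr\Amat(t)^m=\tr\mathbf B(t)^m$ for all $m$. Thus $\det(I-z\Amat(t))=\det(I-z\mathbf B(t))$. If disjoint cycles cover all states, the left side has degree $N$ in $z$. The right side has degree at most $M^k$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the following theorem~\cite[Thm.~1.2]{MT}. Consider finitely many events $B$, each determined by a subset of finitely many independent variables. Suppose that numbers $\omega(B)\in(0,1)$ satisfy
\begin{equation}\label{eq:LLL}
\Pr(B)\le\omega(B)\prod_{B'}(1-\omega(B')),
\end{equation}
where $B'$ runs over the other events that share a variable with $B$. Repeatedly choose any occurring event and redraw its variables. Then the expected number of steps until no event occurs is at most $\sum_B\omega(B)/(1-\omega(B))$.

\emph{Events.} A \emph{pattern} of length $r\le k$ is a pair $(\xvec,\xvec')$ of $r$-walks such that $\xvec$ repeats no state and $x_t\ne x'_t$ for all $t$. Its event is $g(\xvec)=g(\xvec')$. Each state is the origin of at most one link, so all cycles of links are directed, and they are pairwise disjoint. If there are $h$ of them, the event imposes $r-h$ independent equalities and has probability $M^{-(r-h)}$. We use four types of pattern:
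\begin{enumerate}
\item $r=1$, and $x_1,x_1'$ have a common predecessor.
\item The links contain exactly one cycle, and $x'_1$ lies on $\xvec$.
\item The links contain no cycle, $r<k$, and each of $\xvec,\xvec'$ can be extended by one state to a walk that repeats a state.
\item The links contain no cycle, and $r=k$.
\end{enumerate}

Every round of the algorithm redraws an occurring event of one of these types. A split has type~1. In a shortest interval whose links contain a cycle, every cycle uses both the first and the last link. The cycle is then unique, and the pattern has type~2. If the links contain no cycle, the pattern has type~4 or, by the maximality of $r$, type~3.

\emph{Counting.} Put $\sigma:=\max\{d,\tau\}$. An $(r+1)$-walk that repeats a state contains a closed walk of some length $n\le r$. The number of such $(r+1)$-walks is thus at most
\begin{equation}\label{eq:repeat}
\sum_{n=1}^r(r+1-n)\,(\tr\Amat^n)\,d^{r-n}\le r^2\sigma^r .
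\end{equation}
We need this only for $r<k$, which justifies the last sentence of the theorem.

Fix a state $v$. At most $rd^{r-1}$ walks with $r$ states contain $v$, and such a walk can be either member of a pattern. The other member can then be chosen in at most
\[
d^2,\qquad(r-1)d^{r-1},\qquad r^2\sigma^r,\qquad Nd^{k-1}
\]
ways for types 1 to 4, respectively. For type~2 we first choose the index $j\ge2$ with $x_j=x_1'$, which fixes one state of the other walk. For type~3 we use~\eqref{eq:repeat}.

\emph{Weights.} Set $\omega(B):=2^r\Pr(B)$ for a pattern of length $r$, and let $\varepsilon:=1/50$. By~\eqref{eq:M}, we have $M\ge100d\sigma$ and $M^k\ge100^kd^{2k-2}N$. For the four types, the total weight of the patterns containing $v$ is therefore at most
\begin{align*}
4d^2/M&\le2\varepsilon=0.04,\\
\sum_{r\ge2}\frac{2^{r+1}r(r-1)d^{2r-2}}{M^{r-1}}&\le\frac{8\varepsilon}{(1-\varepsilon)^3}<0.171,\\
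\sum_{r\ge1}\frac{2^{r+1}r^3d^{r-1}\sigma^r}{M^r}&\le\sum_{r\ge1}r^3\varepsilon^r<0.024,\\
\frac{2^{k+1}kNd^{2k-2}}{M^k}&\le2k\varepsilon^k\le0.0016.
\end{align*}
The sum is less than $1/4$. A pattern of length $r$ contains at most $2r$ states, so the product in~\eqref{eq:LLL} is at least $(3/4)^{2r}\ge2^{-r}$. Thus~\eqref{eq:LLL} holds, and the expected number of rounds is at most $\frac43\cdot\frac N4=\frac N3$.

The pair graph has at most $N^2$ vertices and $d^2N^2$ arcs. Dynamic programming finds a split or a $k$-walk in $\mathcal O(kd^2N^2)$ operations. Shortening the walk takes $\mathcal O(r^3)$ operations, where $r\le\min\{k,N\}$. When the algorithm stops, $\Pi$ has no split and no $k$-walk, so Proposition~\ref{prop:suff} applies. For $k=2$, this is the condition $\SFS(2)$. \hfill$\blacksquare$

\end{document}
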